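# Spectral Convergence of Truncated Graph Laplacians on Arbitrary Open Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the truncated graph Laplacian, which is built from a Gaussian kernel on $n$ uniform samples by deleting the rows and columns of the samples near the boundary. For the symmetrized version of this matrix on a smooth $d$-dimensional manifold with boundary, Peoples and Harlim obtained the rate $(\log n/n)^{1/(2d+6)}$ for the Dirichlet eigenvalues. We remove every assumption on the boundary and find the sharp rate. On any open subset of a closed submanifold of $\mathbb R^m$, we enclose the matrix eigenvalues between the Dirichlet eigenvalues of two nearby inner parallel sets, up to an explicit shift and an error that does not depend on the shape of the set. For Lipschitz boundaries this gives the rate $n^{-1/(d+3)}$, which is optimal for this matrix even on a ball. For the normalized graph Laplacian the shift is absent, and the rate is $(\log n/n)^{1/(d+1)}$ when $d\ge2$. The proof is a min-max argument in which the approximation error has a sign and absorbs the part of the sampling error that depends on the boundary.

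## 1 Introduction

Many methods of manifold learning use the spectrum of a graph Laplacian in place of that of the Laplace–Beltrami operator [BN, CL]. On closed manifolds this substitution is well understood. The variational method of [BIK] was adapted to random samples in [GGHS]. Up to logarithms, the eigenvalue rate was then improved to $n^{-1/(d+4)}$ in [CG] and to $n^{-2/(d+4)}$ in [CW, GLV]. Comparisons of the Gaussian kernel with the heat kernel underlie [Wa, BP]. For measures satisfying a coarse Poincaré inequality, Divol [Di] bounds the sampling error of separated eigenvalues of an untruncated Laplacian by the inverse square root of the number of neighbors.

Less is known under Dirichlet conditions. The truncated graph Laplacian, proposed in [TGDW], keeps the rows and columns of the samples at distance more than $r$ from the boundary. Peoples and Harlim [PH, Theorem 4.1] analyzed a symmetrized version $\tilde L^r$ with bandwidth $\epsilon$ and $r=\epsilon^\gamma$, $\gamma<1/2$. On a smooth manifold with boundary, their eigenvalue bound is
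$$
\mathcal O\Big(\epsilon^{1/2}+\epsilon^{3\gamma-1}+\frac{\sqrt{\log n}}{\sqrt n\,\epsilon^{d/2+1}}\Big),\tag{1.1}
$$
which gives $(\log n/n)^{1/(2d+6)}$ as $\gamma\to1/2$. Bhattacharya [Bh] treats proximity graphs on manifolds with cylindrical boundary. Armstrong and Venkatraman [AV] treat unweighted graphs on Poisson clouds in convex or $C^{1,1}$ Euclidean domains. They obtain the rate $n^{-1/d}$, with a logarithmic loss for $d=2$, towards an operator whose coefficient is defined by homogenization. That exponent concerns a different matrix, and we do not improve it. All three results need a regular boundary.

In this paper the samples come from an arbitrary open set $\mathcal M$, which may have cusps, slits or a fractal boundary. Let $\mathcal M_r$ be the set of its points at distance more than $r$ from the boundary, and let $r\ge A\sqrt\epsilon$ for a constant $A$. Informally, we show that with high probability
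$$
\lambda_k(\mathcal M_{r-3\sqrt\epsilon})-\mathcal O(\epsilon)-o(s)\ \le\ \lambda_k(\tilde L^r)+s\ \le\ \lambda_k(\mathcal M_r)+\mathcal O(\epsilon)+o(s),
$$
where $s=\kappa_d/(n\epsilon^{d/2+1})$ and $\kappa_d>0$ is explicit (Theorem 4.1). The constants do not depend on the shape of $\mathcal M$. There are three consequences.

- The estimator is consistent on every open set.
- For Lipschitz boundaries, (1.1) improves to $\mathcal O(\epsilon^\gamma+n^{-1}\epsilon^{-d/2-1})$, and $r=A\sqrt\epsilon$ is allowed. The resulting rate is $n^{-1/(d+3)}$, and we prove a matching lower bound.
- On every bounded simply connected planar domain the rate is at least $n^{-1/9}$. This is faster than what (1.1) gives for smooth surfaces.

For the truncated normalized Laplacian and $d\ge2$, the enclosure holds with no shift and with error $\mathcal O(\epsilon+\log n/(n\epsilon^{d/2}))$ (Theorem 3.1). Up to the logarithm, the sampling term is the square of the one obtained for untruncated matrices in [Di]. As in [PH, Theorem 4.1], the sampling is uniform and the distance to the boundary is given.

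To explain the proof, let $\mathcal E_n$ be the graph energy and $\mathcal H$ the energy of the heat kernel at time $\epsilon$. Then
$$
\mathcal E_n(f)-\|\nabla f\|^2=\underbrace{\mathcal H(f)-\|\nabla f\|^2}_{\text{approximation error}}+\underbrace{\mathcal E_n(f)-\mathcal H(f)}_{\text{discretization error}} .
$$
On a rough set we have no bounds on higher derivatives of eigenfunctions. However, the first term is at most $-\frac12\mathcal S(f)$ for a second-order energy $\mathcal S$, and the second is at most $\frac1{14}\mathcal S(f)$ plus a quantity independent of the shape. So $\mathcal S(f)$ never has to be estimated. The lower bound uses the same cancellation after a smoothing step.

Comparing a discrete problem with a slightly different domain is an idea from finite differences [We]. Measuring the graph residual in a dual energy norm comes from [GLV, Di], and the principle that a residual affects eigenvalues only through its square is classical [Ka].

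Section 2 introduces the estimators. Sections 3 and 4 treat the normalized and the symmetrized matrix, and Section 5 is a summary. The concentration estimates and the convergence of eigenvectors are proved in the appendices.

## 2 Continuous and Discrete Estimators

Let $\Sigma\subset\mathbb R^m$ be a closed, connected, smooth $d$-dimensional submanifold, with geodesic distance $\rho$ and Laplace–Beltrami operator $\Delta\ge0$. Let $\mathcal M\subsetneq\Sigma$ be any nonempty open set, rescaled so that $\mathrm{Vol}(\mathcal M)=1$. Put
$$
\delta(x)=\rho(x,\Sigma\setminus\mathcal M),\qquad \mathcal M_r=\{\delta>r\}.
$$
For an open set $V$, let $\lambda_k(V)$ be the $k$-th min-max value of $\|\nabla f\|^2/\|f\|^2$ on $H_0^1(V)$. Functions are extended by zero. Unmarked norms and integrals refer to the volume measure of $\Sigma$.

This setting contains all bounded open subsets of $\mathbb R^d$. It also contains the interior of every compact connected smooth submanifold with nonempty boundary. To see this, extend the embedding $\iota$ smoothly to the double, let $\iota'$ embed the double, and let $\chi\ge0$ be smooth with zero set $\overline{\mathcal M}$. Then $(\iota,\chi,\chi\iota')$ embeds the double and preserves Euclidean distances on $\mathcal M$.

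The data $X=\{x_1,\dots,x_n\}$, $n\ge3$, are i.i.d. with the uniform law $\mu$ on $\mathcal M$. Their empirical measure is $\mu_n$, and $\|\cdot\|_n$ is the norm of $L^2(\mu_n)$.

Throughout, $\epsilon$ is small, $h=\sqrt\epsilon$ and $r\ge Ah$. Constants $C,c$ depend only on $\Sigma$, and further dependence is shown by a subscript. The constant $A\ge7$ also depends only on $\Sigma$. It will be enlarged finitely many times, which does not affect the other constants. A quadratic form and its bilinear form share the same letter.

### 2.1 Heat Semigroup and Kernel Integral Operators

We use the kernel
$$
p(x,y)=(4\pi\epsilon)^{-d/2}e^{-|x-y|^2/4\epsilon},
$$
where the factor $4$ makes the limit $\Delta$ rather than $\Delta/4$. The letter $q$ denotes a kernel $Ch^{-d}e^{-c\rho^2/\epsilon}$ whose constants may change at each occurrence. Such a bound survives multiplication by $e^{C\rho/h}$ and displacement of $x,y$ by $\mathcal O(h)$. If $H_t$ is the heat kernel of $\Sigma$, then
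$$
p+h|\nabla p|+H_\epsilon\le q,\qquad q\le CH_{C\epsilon},\qquad |p-H_\epsilon|\le\epsilon q.\tag{2.1}
$$
The first two bounds follow from $c\rho\le|x-y|\le\rho$ and the two-sided Gaussian estimates for $H_t$ [LY]. For the third, when $\rho^2\le C\epsilon\log(1/\epsilon)$ use $|x-y|^2=\rho^2+\mathcal O(\rho^4)$ and the parametrix expansion [Ro]
$$
H_\epsilon=(4\pi\epsilon)^{-d/2}e^{-\rho^2/4\epsilon}\big(1+\mathcal O(\epsilon+\rho^2)\big).
$$
For larger $\rho$, both kernels are at most $\epsilon q$.

With $\omega=e^{-\delta/h}$, define
$$
\mathcal H(f)=\frac1\epsilon\langle f,(1-e^{-\epsilon\Delta})f\rangle,\qquad
\mathcal S(f)=\frac1\epsilon\|(1-e^{-\epsilon\Delta})f\|^2,\qquad
\mathcal V(f)=\frac1\epsilon\int\omega f^2 .
$$
Then $\mathcal S(f)\le\mathcal H(f)=\frac1{2\epsilon}\iint H_\epsilon\,(f(x)-f(y))^2$. Since $1-e^{-Cy}\le C(1-e^{-y})$ for $C\ge1$, (2.1) gives
$$
\iint q\,(f(x)-f(y))^2\le C\epsilon\mathcal H(f).\tag{2.2}
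$$

Our smoothing operator is
$$
T=\frac1{2h}\int_0^{2h}\cos(t\sqrt\Delta)\,dt .
$$
By finite propagation speed for the wave equation, used here as in [CGT], the support of $Tf$ lies within distance $2h$ of the support of $f$.

**Lemma 2.1.** *For $f\in L^2(\Sigma)$,*
$$
\|\nabla Tf\|^2+\tfrac1{14}\mathcal S(f)\le\mathcal H(f),\qquad \|f\|^2\le\|Tf\|^2+C\epsilon\mathcal H(f),
$$
$$
\|f-T^2f\|^2+\epsilon^2\|\Delta T^2f\|^2\le C\epsilon\mathcal S(f).
$$
*For $f\in H^1(\Sigma)$, we have $\mathcal H(f)+\frac12\mathcal S(f)\le\|\nabla f\|^2$.*

*Proof.* Let $y$ be the spectral variable of $\epsilon\Delta$ and $z=1-e^{-y}$. The multiplier of $T$ is $\psi=\sin(2\sqrt y)/(2\sqrt y)$. From $\csc^2x\ge x^{-2}+\frac13$ and $z\ge y/(1+y)$ we get
$$
z-y\psi^2\ge\frac y{1+y}-\frac y{1+4y/3}\ge\frac{\min(1,y)^2}{14}\ge\frac{z^2}{14}.
$$
Also $0\le1-\psi^2\le Cz$ and $y=-\log(1-z)\ge z+z^2/2$. The spectral theorem gives all the claims. ∎

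The next lemma controls the part of the kernel that reaches outside $\mathcal M$. It needs no regularity, because a truncated function vanishes on a whole ball around each point of $\Sigma\setminus\mathcal M$. Call $f\in L^2(\Sigma)$ *admissible* if it vanishes outside $\mathcal M_{(A-1)h}$.

**Lemma 2.2.** *If $f$ is admissible, then $\mathcal V(f)\le Ce^{-A/2}\mathcal S(f)$.*

*Proof.* The function $g=T^2f\in H^2(\Sigma)$ vanishes on $\{\delta<2h\}$. For $\ell\ge h$, take a maximal $\ell$-separated set of points $z\in\Sigma\setminus\mathcal M$. The balls $B=B(z,2\ell)$ cover $\{\delta<\ell\}$ with bounded overlap. If $\varphi$ vanishes on $B(z,h)$, the Poincaré inequality on balls [Bu] gives
$$
\int_B\varphi^2\le C(\ell/h)^d\ell^2\int_B|\nabla\varphi|^2 .
$$
Apply this to $g$ and then to $|\nabla g|$, and sum over the balls:
$$
\int_{\{\delta<\ell\}}g^2\le C(\ell/h)^{2d+4}\epsilon^2\|\nabla^2g\|^2 .
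$$
Bochner's formula and the spectral gap of $\Sigma$ give $\|\nabla^2g\|\le C\|\Delta g\|$. Summing over $\ell=2^jh$ against the exponential weight, we get $\int\omega^{1/2}g^2\le C\epsilon^2\|\Delta g\|^2$. By Lemma 2.1, $\int\omega^{1/2}f^2\le C\epsilon\mathcal S(f)$. Finally, $\omega^{1/2}\le Ce^{-A/2}$ wherever $f\ne0$. ∎

Let $d_\epsilon(x)=\int_{\mathcal M}p(x,y)\,dy$. The expansion of [CL, Lemma 8] on $\Sigma$ gives a smooth function $\varpi$ with
$$
d_\epsilon=1+\epsilon\varpi+\mathcal O(\epsilon^2)-\tau,\qquad \tau(x)=\int_{\Sigma\setminus\mathcal M}p(x,y)\,dy\le C\omega(x)^2.\tag{2.3}
$$
The population forms are
$$
\mathcal E(f)=\frac1{2\epsilon}\iint_{\mathcal M\times\mathcal M}p\,(f(x)-f(y))^2,\qquad \mathcal G(f)=\int_{\mathcal M} d_\epsilon f^2 .
$$
For admissible $f$, extending the first integral to $\Sigma\times\Sigma$ adds $\epsilon^{-1}\int\tau f^2\le C\mathcal V(f)$. So for large $A$, (2.1)–(2.3) and Lemma 2.2 give
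$$
\begin{gathered}
\mathcal V(f)\le\tfrac1{100}\mathcal S(f),\qquad |\mathcal E(f)-\mathcal H(f)|\le\tfrac1{100}\mathcal S(f)+C\epsilon\mathcal H(f),\\
|\mathcal G(f)-\|f\|^2|\le C\epsilon\big(\|f\|^2+\mathcal H(f)\big).
\end{gathered}\tag{2.4}
$$
In particular, $\mathcal E$ and $\mathcal H$ are comparable on admissible functions.

### 2.2 Discretized Operators

Let $W_{ij}=p(x_i,x_j)/n$ and $D(x)=\int p(x,y)\,d\mu_n(y)$. We also write $D$ for the diagonal matrix with entries $D(x_i)$. The normalized and the symmetrized graph Laplacians are
$$
L=\frac1\epsilon\big(I-D^{-1/2}WD^{-1/2}\big),\qquad
\tilde L=\frac1\epsilon\Big(I-\frac{D^{-1}W+WD^{-1}}2\Big).
$$
Their principal submatrices indexed by $X\cap\mathcal M_r$ are $L^r$ and $\tilde L^r$. The second is the matrix of [PH]. The first has the same eigenvalues as the truncated random-walk Laplacian. Eigenvalues are listed in increasing order.

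For $u:X\to\mathbb R$, put
$$
\mathcal E_n(u)=\frac1{2\epsilon}\iint p\,(u(x)-u(y))^2d\mu_nd\mu_n,\quad
\mathcal G_n(u)=\int Du^2d\mu_n,\quad
\mathcal V_n(u)=\frac1\epsilon\int\omega u^2d\mu_n,
$$
and $\|u\|_*^2=\mathcal E_n(u)+\mathcal G_n(u)$. For $v=D^{1/2}u$, direct expansion gives
$$
\|v\|_n^2=\mathcal G_n(u),\qquad \langle v,Lv\rangle_n=\mathcal E_n(u),\qquad \langle v,\tilde Lv\rangle_n=\mathcal E_n(u)-\mathcal R_n(u),\tag{2.5}
$$
where
$$
\mathcal R_n(u)=\frac1\epsilon\iint p\,\beta\,u(x)u(y)\,d\mu_nd\mu_n,\qquad
\beta(x,y)=\frac{\big(\sqrt{D(x)}-\sqrt{D(y)}\big)^2}{2\sqrt{D(x)D(y)}}.
$$

For small $\theta\in(0,\frac12]$, partition $\Sigma$ into Voronoi cells $Q$ of diameter at most $\theta h$ and volume at least $c(\theta h)^d$. Let $U$ be the union of the cells that meet $\mathcal M_r$, so that
$$
\mathcal M_r\subset U\subset\mathcal M_{r-h/2}.
$$
A *step function* is a function that is constant on each cell and zero outside $U$. Let $\mathbb U$ be the space of functions on $X$ that vanish outside $U$. For $u\in\mathbb U$, let $\bar u$ be the step function of its $\mu_n$-averages over cells.

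Let $\mathcal A_\theta$ be the event that $|\mu_n(Q)-\mu(Q)|\le\theta\,\mathrm{Vol}(Q)$ for every cell. By Bernstein's inequality,
$$
\mathbb P(\mathcal A_\theta^c)\le C(\theta h)^{-d}\exp(-c\theta^{d+2}nh^d).\tag{2.6}
$$

**Lemma 2.3.** *On $\mathcal A_\theta$ the following hold, with constants independent of $\theta$.*

1. *$\sup_x\int q(x,y)\,d\mu_n(y)\le C$ and $|D-d_\epsilon|\le C\theta$. In particular, $\frac12\le d_\epsilon,D\le2$ on $U$.*
2. *For step functions, $|\mathcal G_n(g,g')-\mathcal G(g,g')|\le C\theta\|g\|\|g'\|$.*
3. *For $u\in\mathbb U$,*
$$
\|u-\bar u\|_n^2\le C\epsilon\mathcal E_n(u),\qquad \mathcal H(\bar u)\le C\mathcal E_n(u),\qquad \mathcal V_n(u)\le\tfrac18\mathcal E_n(u).
$$

*Proof.* On a product of two cells, $p$ oscillates by at most $\theta q$. Summing over cells gives (1) and (2).

For (3), let $Q\subset U$, and let $B\subset\mathcal M$ be a ball of radius $h$ centered in $Q$. Then $\mu_n(B)\ge ch^d$, and $p\ge ch^{-d}$ on $Q\times B$. For each $y\in X$,
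$$
\int_Q(u-\bar u)^2d\mu_n\le\int_Q(u(x)-u(y))^2d\mu_n(x).
$$
Averaging over $y\in X\cap B$ and summing over $Q$ gives the first bound.

For any two cells,
$$
\mu_n(Q)\mu_n(Q')\inf_{Q\times Q'}p\ \ge\iint_{Q\times Q'}(p\,1_{\mathcal M\times\mathcal M}-\theta q).
$$
Jensen's inequality, (2.2) and (2.4) now give $\mathcal E_n(u)\ge\mathcal E(\bar u)-C\theta\mathcal H(\bar u)\ge c\mathcal H(\bar u)$.

Finally, by Lemma 2.2,
$$
\mathcal V_n(u)\le Ce^{-A}\epsilon^{-1}\|u-\bar u\|_n^2+C\mathcal V(\bar u)\le Ce^{-A/2}\mathcal E_n(u),
$$
and we take $A$ large. ∎

## 3 Spectral Convergence Results for the Normalized Graph Laplacian

For $t\ge1$, set
$$
N=n\epsilon^{\max(d,2)/2},\qquad \eta=\epsilon+\frac tN .
$$

**Theorem 3.1.** *There is $A=A(\Sigma)$ such that for each $\Lambda\ge1$ there is $C_\Lambda$, depending only on $\Sigma$ and $\Lambda$, with the following property. Let $\mathcal M\subsetneq\Sigma$ be any open set of volume one, and suppose that*
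$$
\epsilon\le1/C_\Lambda,\qquad r\ge A\sqrt\epsilon,\qquad N\ge C_\Lambda t\log n.
$$
*Then, with probability at least $1-C_\Lambda e^{-t}$, every $k$ with $\lambda_k(\mathcal M_r)\le\Lambda$ satisfies*
$$
\lambda_k(\mathcal M_{r-3\sqrt\epsilon})-C_\Lambda\eta\ \le\ \lambda_k(L^r)\ \le\ \lambda_k(\mathcal M_r)+C_\Lambda\eta .
$$

We assume these hypotheses for the rest of the section. Here $\theta$ is a small constant depending only on $\Sigma$, chosen in the proof of Lemma 3.4. By (2.6), $\mathcal A_\theta$ fails with probability at most $Ce^{-t}$.

The first lemma bounds the discretization error on a fixed space. It is proved in Appendix A.

**Lemma 3.1.** *Let $F$ be a deterministic space of admissible functions such that $\dim F\le B$ and $\|f\|_\infty^2+\mathcal H(f)\le B\|f\|^2$ on $F$. With probability at least $1-C_Be^{-t}$, all $f\in F$ satisfy*
$$
|\mathcal E_n(f)-\mathcal H(f)|+2\mathcal V_n(f)\le\tfrac1{14}\mathcal S(f)+C_B\eta\|f\|^2,\qquad
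|\mathcal G_n(f)-\|f\|^2|\le C_B\eta\|f\|^2 .
$$

For the lower bound we use the operator $Pf=d_\epsilon^{-1}\int_Up(\cdot,y)f(y)\,dy$ on $L^2(U)$. It is compact and self-adjoint for $\mathcal G$, and $\mathcal E(f)=\epsilon^{-1}\mathcal G(f,(1-P)f)$. Since the Gaussian kernel is positive definite, $0\le P\le1$. Let $\Lambda'$ be a constant multiple of $\Lambda$, to be chosen. Let $F_U$ be the span of the eigenfunctions of $(1-P)/\epsilon$ with eigenvalue at most $\Lambda'$.

**Lemma 3.2.** *The space $F_U$ satisfies the hypotheses of Lemma 3.1 with $B=C_{\Lambda'}$.*

*Proof.* The bound on $\mathcal H$ follows from (2.4). For the rest we use Nash's argument [Na]. For $\epsilon\le\sigma\le1$,
$$
\|g\|^2=\langle g,(1-e^{-\sigma\Delta})g\rangle+\langle g,e^{-\sigma\Delta}g\rangle\le\sigma\mathcal H(g)+C\sigma^{-d/2}\|g\|_{L^1}^2 .
$$
Let $\|g\|_{L^1(U)}\le1$ and $m_j=\mathcal G(P^jg)$. The operator $P$ contracts $L^1(U,d_\epsilon\,dx)$, and $m_j-m_{j+1}\ge\epsilon\mathcal E(P^jg)$. Hence
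$$
m_j\le C_0\frac\sigma\epsilon(m_j-m_{j+1})+C_0\sigma^{-d/2}.
$$
So $m_{j+1}\le(1-\epsilon/(2C_0\sigma))m_j$ as long as $m_j\ge2C_0\sigma^{-d/2}$.

Start from $m_1\le C\epsilon^{-d/2}$ and take $\sigma=\epsilon,2\epsilon,4\epsilon,\dots$ in turn. Each new threshold is reached in $\mathcal O(\sigma/\epsilon)$ steps. Thus $m_j\le C$ for $j=\lceil C/\epsilon\rceil$.

By duality, $\|P^j\|_{L^2\to L^\infty}\le C$, so $P^j$ also has Hilbert–Schmidt norm at most $C$. Its eigenvalues on $F_U$ are at least $(1-\epsilon\Lambda')^j\ge c_{\Lambda'}$. This bounds both $\dim F_U$ and $\|f\|_\infty/\|f\|$ on $F_U$. ∎

Let $F_U^\perp$ be the set of $w\in\mathbb U$ with $\mathcal G_n(w,f)=0$ for all $f\in F_U$. The next lemma is proved in Appendix B.

**Lemma 3.3.** *With probability at least $1-C_{\Lambda'}e^{-t}$,*
$$
|\mathcal E_n(f,w)|\le C_{\Lambda'}\sqrt{t/N}\,\|f\|\,\|w\|_*\qquad\text{for all } f\in F_U,\ w\in F_U^\perp .
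$$

We now prove a slightly stronger form of Theorem 3.1, which Section 4 will need. Let $\lambda_k^\pm$ be the $k$-th min-max value of $(\mathcal E_n\pm\mathcal V_n)/\mathcal G_n$ over functions on $X$ that vanish outside $\mathcal M_r$.

**Lemma 3.4.** *With probability at least $1-C_\Lambda e^{-t}$, every $k$ with $\lambda_k(\mathcal M_r)\le\Lambda$ satisfies*
$$
\lambda_k^+\le\lambda_k(\mathcal M_r)+C_\Lambda\eta,\qquad \lambda_k^-\ge\lambda_k(\mathcal M_{r-3h})-C_\Lambda\eta .
$$

*Proof. Step 1: the upper bound.* Let $F$ be spanned by the Dirichlet eigenfunctions of $\mathcal M_r$ with eigenvalue at most $\Lambda$. Since $\lambda_j(\mathcal M_r)\ge\lambda_j(\Sigma)$, we have $\dim F\le C_\Lambda$. The Dirichlet heat kernel is dominated by $H_t$, so each normalized eigenfunction satisfies $|\phi|\le e^\Lambda e^{-\Delta}|\phi|\le C_\Lambda$. Lemmas 3.1 and 2.1 give, on $F$,
$$
(\mathcal E_n+\mathcal V_n)(f)\le\|\nabla f\|^2+C_\Lambda\eta\|f\|^2,\qquad \mathcal G_n(f)\ge(1-C_\Lambda\eta)\|f\|^2.\tag{3.1}
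$$
Restriction to $X$ is therefore injective on $F$, and the min-max principle bounds $\lambda_k^+$.

*Step 2: coercivity on $F_U^\perp$.* For $f\in F_U$, let $f^\flat$ be the step function of its volume averages. By (2.2), $\|f-f^\flat\|^2\le C\epsilon\mathcal H(f)$. Apply Bernstein's inequality to the bounded functions $(f-f^\flat)^2$, with $f$ in an orthonormal basis of $F_U$. With the required probability, $\|f-f^\flat\|_n^2\le C_{\Lambda'}\eta\|f\|^2$ on $F_U$.

For $w\in F_U^\perp$,
$$
\mathcal G(\bar w,f)=\mathcal G(\bar w,f-f^\flat)+(\mathcal G-\mathcal G_n)(\bar w,f^\flat)+\mathcal G_n(\bar w-w,f^\flat)+\mathcal G_n(w,f^\flat-f).
$$
Lemma 2.3 then gives
$$
|\mathcal G(\bar w,f)|\le\big(C\theta\|\bar w\|+C_{\Lambda'}\sqrt\eta\,\|w\|_*\big)\|f\|,
$$
where the first constant does not depend on $\theta$. Splitting $\bar w$ along $F_U$ and its $\mathcal G$-orthogonal complement, we obtain
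$$
\mathcal G(\bar w)\le C\theta^2\mathcal G(\bar w)+C_{\Lambda'}\eta\|w\|_*^2+\mathcal E(\bar w)/\Lambda'.
$$
Fix $\theta$ so that $C\theta^2\le\frac12$. By Lemma 2.3 again,
$$
\mathcal G_n(w)\le C_1\mathcal E_n(w)/\Lambda'+C_{\Lambda'}\eta\|w\|_*^2 .
$$
Choose $\Lambda'=8C_1\Lambda$. Since $\eta$ is small,
$$
\Lambda\mathcal G_n(w)\le\tfrac14\mathcal E_n(w)\qquad(w\in F_U^\perp).\tag{3.2}
$$

*Step 3: the lower bound.* Let $\lambda=\lambda_k(\mathcal M_{r-3h})\le\Lambda$. By Lemmas 3.1 and 3.2, each $u\in\mathbb U$ is uniquely $f+w$ with $f\in F_U$ and $w\in F_U^\perp$, and $\|f\|^2\le2\mathcal G_n(u)$. Using $\mathcal V_n(u)\le2\mathcal V_n(f)+2\mathcal V_n(w)$, Lemma 2.3 and (3.2), we get
$$
(\mathcal E_n-\mathcal V_n-\lambda\mathcal G_n)(u)\ge(\mathcal E_n-2\mathcal V_n-\lambda\mathcal G_n)(f)+2\mathcal E_n(f,w)+\tfrac12\mathcal E_n(w).
$$
By Lemma 3.3 and (3.2), the last two terms sum to at least $-C_\Lambda\eta\|f\|^2$. Applying Lemmas 3.1 and 2.1 to the first term,
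$$
(\mathcal E_n-\mathcal V_n-\lambda\mathcal G_n)(u)\ge\|\nabla Tf\|^2-\lambda\|Tf\|^2-C_\Lambda\eta\,\mathcal G_n(u).
$$
The function $Tf\in H^1(\Sigma)$ is supported in $\{\delta\ge r-5h/2\}$, so it lies in $H_0^1(\mathcal M_{r-3h})$. Hence $\|\nabla Tf\|^2\ge\lambda\|Tf\|^2$ whenever $Tf$ is orthogonal to the first $k-1$ Dirichlet eigenfunctions of $\mathcal M_{r-3h}$. These are $k-1$ linear conditions on $u$, so the max-min principle bounds $\lambda_k^-$. ∎

*Proof of Theorem 3.1.* By (2.5), $\lambda_k^-\le\lambda_k(L^r)\le\lambda_k^+$. ∎

**Remark 3.1.** An approximate distance to the boundary is enough. Suppose that the retained samples form any set, possibly chosen from the data, between $X\cap\mathcal M_{r'}$ and $X\cap\mathcal M_r$, where $r'\ge r$. By interlacing, the theorem holds with $\mathcal M_{r'}$ in place of $\mathcal M_r$ in the upper bound and in the condition on $k$. The same applies to Theorem 4.1.

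## 4 Spectral Convergence Results for the Symmetrized Graph Laplacian

We turn to the matrix of [PH]. Define
$$
s=\frac{\kappa_d}{n\epsilon^{d/2+1}},\qquad \kappa_d=\frac{(8\pi)^{-d/2}-(12\pi)^{-d/2}}4 .
$$

**Theorem 4.1.** *There are $A=A(\Sigma)$ and $a=a(d)>0$ such that for each $\Lambda\ge1$ there is $C_\Lambda$, depending only on $\Sigma$ and $\Lambda$, with the following property. Let $\mathcal M\subsetneq\Sigma$ be any open set of volume one, and suppose that*
$$
\epsilon\le1/C_\Lambda,\qquad r\ge A\sqrt\epsilon,\qquad s\le\Lambda.
$$
*Put $\tilde\eta=\epsilon+sn^{-a}$. Then, with probability at least $1-C_\Lambda n^{-2}$, every $k$ with $\lambda_k(\mathcal M_r)\le\Lambda$ satisfies*
$$
\lambda_k(\mathcal M_{r-3\sqrt\epsilon})-C_\Lambda\tilde\eta\ \le\ \lambda_k(\tilde L^r)+s\ \le\ \lambda_k(\mathcal M_r)+C_\Lambda\tilde\eta .
$$

By (2.5), it remains to evaluate $\mathcal R_n$. The next lemma is proved in Appendix C.

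**Lemma 4.1.** *Under the hypotheses of Theorem 4.1, with probability at least $1-C_\Lambda n^{-2}$, all $u$ vanishing outside $\mathcal M_r$ satisfy*
$$
|\mathcal R_n(u)-s\mathcal G_n(u)|\le\mathcal V_n(u)+C_\Lambda\tilde\eta\|u\|_*^2 .
$$

*Proof of Theorem 4.1.* Take $t=2\log n$. The condition $s\le\Lambda$ means $h^{d+2}\ge c_\Lambda/n$. So $n$ is large and $N\ge c_\Lambda n^{1/(d+2)}$, and Lemma 3.4 applies.

We have $1/N\le Csh$. If $\epsilon\ge n^{-1/(d+4)}$, then $s\log n\le C\epsilon$. Otherwise $h\log n\le Cn^{-a}$ for small $a$. In both cases $\eta\le C\tilde\eta$.

By Lemma 4.1 and the bound $\mathcal V_n\le\frac18\mathcal E_n$, the form $\mathcal E_n-\mathcal R_n+s\mathcal G_n$ lies between the two forms
$$
(1\pm C_\Lambda\tilde\eta)(\mathcal E_n\pm\mathcal V_n)\pm C_\Lambda\tilde\eta\,\mathcal G_n .
$$
The theorem follows from (2.5) and Lemma 3.4. ∎

The boundary now enters only through the deterministic quantity
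$$
\Theta_k(r)=\lambda_k(\mathcal M_r)-\lambda_k(\mathcal M)\ge0 .
$$

**Corollary 4.1.** *Fix $\mathcal M$ and $k$. The constants below may depend on both.*

1. *Let $A\sqrt\epsilon\le r\to0$ as $n\to\infty$. If $N/\log n\to\infty$, then $\lambda_k(L^r)\to\lambda_k(\mathcal M)$ in probability. If $n\epsilon^{d/2+1}\to\alpha\in(0,\infty]$, then $\lambda_k(\tilde L^r)\to\lambda_k(\mathcal M)-\kappa_d/\alpha$ almost surely.*
2. *Suppose that $\Theta_k(r)=\mathcal O(r^\sigma)$ with $0<\sigma\le1$, and take $r=Ah$. With probability $1-\mathcal O(n^{-2})$,*
$$
|\lambda_k(\tilde L^r)-\lambda_k(\mathcal M)|=\mathcal O\big(n^{-\sigma/(d+2+\sigma)}\big)\qquad\text{for } h=n^{-1/(d+2+\sigma)},
$$
*and, if $d\ge2$,*
$$
|\lambda_k(L^r)-\lambda_k(\mathcal M)|=\mathcal O\big((\log n/n)^{\sigma/(d+\sigma)}\big)\qquad\text{for } h=(\log n/n)^{1/(d+\sigma)}.
$$
3. *One may take $\sigma=1$ if $\mathcal M$ has Lipschitz boundary, and $\sigma=\frac12$ if $\mathcal M$ is a bounded simply connected planar domain.*

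*Proof.* Since $C_c^\infty(\mathcal M)$ is dense in $H_0^1(\mathcal M)$, we have $\Theta_k(r)\to0$. Parts (1) and (2) then follow from the two theorems, with the Borel–Cantelli lemma for the almost sure limit.

A Lipschitz domain admits a smooth inward vector field that is uniformly transversal to its boundary. The flow of this field for time $Cr$ maps $\mathcal M$ into $\mathcal M_r$ and changes the metric by a factor $1+\mathcal O(r)$. Transporting test functions gives $\Theta_k(r)=\mathcal O(r)$.

For a bounded Euclidean domain, Davies [Da] proved that $\Theta_k(r)=\mathcal O(r^{2/c_H})$ if Hardy's inequality $\int f^2/\delta^2\le c_H^2\|\nabla f\|^2$ holds on $H_0^1$ with $c_H\ge2$. Simply connected planar domains satisfy it with $c_H=4$ [An]. ∎

Part (1) shows that $\tilde L^r$ is inconsistent when $n\epsilon^{d/2+1}$ has a finite positive limit. The truncation bias and the shift have opposite signs, so one might hope to tune the parameters until they cancel. This cannot be done for all eigenvalues at once.

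**Proposition 4.1 (Sharpness).** *Let $\mathcal M\subset\mathbb R^d$ be the ball of volume one, with radius $R$. Fix $k$ with $\lambda_k(\mathcal M)\ge20\lambda_1(\mathcal M)$, and fix $\Lambda\ge4\lambda_k(\mathcal M)$. For all sufficiently small $\epsilon$, all $A\sqrt\epsilon\le r\le R/2$ and all $n$ with $s\le\Lambda$, with probability $1-\mathcal O(n^{-2})$,*
$$
\max_{j\in\{1,k\}}|\lambda_j(\tilde L^r)-\lambda_j(\mathcal M)|\ \ge\ c(r+s)\ \ge\ c'n^{-1/(d+3)} .
$$

*Proof.* By scaling, $\Theta_j(r)=\lambda_j(\mathcal M)\big((1-r/R)^{-2}-1\big)$. This lies between $2\lambda_j(\mathcal M)r/R$ and $6\lambda_j(\mathcal M)r/R$. Let $e_j=\lambda_j(\tilde L^r)-\lambda_j(\mathcal M)$. Since $r-3h\ge r/2$, Theorem 4.1 gives
$$
e_k-2e_1\ge\Theta_k(r/2)-2\Theta_1(r)+s-3C_\Lambda\tilde\eta\ge8\lambda_1(\mathcal M)\frac rR+s-3C_\Lambda\tilde\eta .
$$
As $\epsilon\to0$ we have $\tilde\eta=o(r+s)$. Finally, $h+1/(nh^{d+2})\ge n^{-1/(d+3)}$ for every $h>0$. ∎

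**Remark 4.1.** Truncation is essential for $\tilde L$. Suppose that $\partial\mathcal M$ is smooth and nonempty. Then $d_\epsilon=\frac12(1+\operatorname{erf}(\delta/2h))+\mathcal O(h)$ on $\{0<\delta\le4h\}$. On $\mathcal A_\theta$ with $\theta$ small, it follows that $\beta(x,y)\ge c$ whenever $\delta(x)\in[h,2h]$ and $\delta(y)\in[3h,4h]$. These pairs have mass at least $c_{\mathcal M}h$ under $p\,d\mu_nd\mu_n$. Taking $u=1$ in (2.5) gives $\lambda_1(\tilde L)\le-c_{\mathcal M}/\sqrt\epsilon$. So the Neumann statement [PH, Theorem 3.1] cannot hold for this matrix when a boundary is present. For this reason we treat only the Dirichlet problem.

## 5 Summary

The Dirichlet spectrum of any open subset of a closed submanifold can be recovered from a truncated graph Laplacian. The shape of the set affects the error bounds only through the eigenvalues of its inner parallel sets. For Lipschitz boundaries the symmetrized matrix converges at the rate $n^{-1/(d+3)}$, which doubles the exponent of [PH] and is optimal over the parameter range of Proposition 4.1. This rate is limited by the shift $s$, which the normalized matrix does not have.

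We do not claim that the rates for the normalized matrix, or the eigenvector rates of Appendix D, are optimal. Non-uniform sampling is not treated here.

## Appendix A Concentration Inequalities and Proof of Lemma 3.1

We use three published inequalities.

*Bernstein's inequality in a Hilbert space* [Pi]. Let $\xi_j$ be independent and centered, with $\|\xi_j\|\le M$ and $\mathbb E\|\xi_j\|^2\le\sigma^2$. With probability at least $1-2e^{-t}$,
$$
\Big\|\frac1n\sum_j\xi_j\Big\|\le C\big(\sigma\sqrt{t/n}+Mt/n\big).\tag{A.1}
$$

*Decoupling* [dM]. Let $(y_j)$ be an independent copy of $(x_j)$. For kernels $K_{ij}$ with values in a Banach space,
$$
\mathbb P\Big(\Big\|\sum_{i\ne j}K_{ij}(x_i,x_j)\Big\|>C\ell\Big)\le C\,\mathbb P\Big(\Big\|\sum_{i\ne j}K_{ij}(x_i,y_j)\Big\|>\ell\Big).\tag{A.2}
$$

*Degenerate U-statistics* [GLZ]. For a bounded symmetric kernel $\Psi$, put $\Psi_1=\int\Psi(\cdot,y)\,d\mu(y)$ and $\Psi^\circ=\Psi-\Psi_1(x)-\Psi_1(y)+\int\Psi_1\,d\mu$. With probability at least $1-Ce^{-t}$,
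$$
\Big|\sum_{i\ne j}\Psi^\circ(x_i,x_j)\Big|\le C\Big(n\sqrt t\,\|\Psi^\circ\|_{L^2}+nt\|\Psi^\circ\|_{\rm op}+\sqrt n\,t^{3/2}\sup_x\|\Psi^\circ(x,\cdot)\|_{L^2}+t^2\|\Psi^\circ\|_\infty\Big),
$$
where the norms refer to $\mu$. If $|\Psi|\le Mq$, the last three norms are at most $CM$, $CMh^{-d/2}$ and $CMh^{-d}$. So for $1\le t\le nh^d$,
$$
\frac1{n^2}\Big|\sum_{i\ne j}\Psi^\circ(x_i,x_j)\Big|\le\frac Cn\big(\sqrt t\,\|\Psi\|_{L^2}+Mt\big).\tag{A.3}
$$
We apply this through the identity
$$
\iint\Psi\,d\mu_nd\mu_n-\iint\Psi\,d\mu\, d\mu=2\int\Psi_1\,d(\mu_n-\mu)+\frac1{n^2}\sum_{i,j}\Psi^\circ(x_i,x_j).\tag{A.4}
$$

*Proof of Lemma 3.1.* First fix $f\in F$ with $\|f\|=1$, and put
$$
\Gamma(x)=\frac1\epsilon\int_{\mathcal M}p(x,y)(f(x)-f(y))^2dy\le\frac{C_B}\epsilon .
$$
We claim that
$$
\int_{\mathcal M}\Gamma^2\le C\epsilon^{-1}\|f\|_\infty^2\,\mathcal S(f).\tag{A.5}
$$
Let $g=e^{-\epsilon\Delta}f$. Then $\|f-g\|_{L^4}^4\le4\epsilon\|f\|_\infty^2\mathcal S(f)$ and $\epsilon\|\Delta g\|^2\le\mathcal S(f)$. Integrating $\nabla g$ along minimizing geodesics, and using the invariance of Liouville measure, gives
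$$
\iint p\,(g(x)-g(y))^4\le C\epsilon^2\|\nabla g\|_{L^4}^4 .
$$
Integration by parts gives $\|\nabla g\|_{L^4}^4\le C\|g\|_\infty\|\nabla g\|_{L^4}^2\|\nabla^2g\|$, and so $\|\nabla g\|_{L^4}^4\le C\|f\|_\infty^2\|\Delta g\|^2$. Altogether,
$$
\iint p\,(f(x)-f(y))^4\le C\epsilon\|f\|_\infty^2\mathcal S(f).
$$
The Cauchy–Schwarz inequality now proves (A.5).

Apply (A.4) to $\Psi=\frac1{2\epsilon}p\,(f(x)-f(y))^2$. Here $\Psi_1=\Gamma/2$, $M=C_B/\epsilon$ and $\|\Psi\|_{L^2}^2\le\|\Psi\|_\infty\mathcal E(f)\le C_B/(\epsilon h^d)$. On the diagonal $\Psi$ vanishes, so $|\Psi^\circ(x,x)|\le C_B/\epsilon$. Since $N=\min(nh^d,n\epsilon)$, the bounds (A.1), (A.3) and (A.5) give
$$
|\mathcal E_n(f)-\mathcal E(f)|\le C_B\Big(\sqrt{t\,\mathcal S(f)/N}+\frac tN\Big)\le\mathcal Q(f):=\frac{\mathcal S(f)}{100B}+C_B\eta\|f\|^2 .
$$
The same bound holds for $|\mathcal V_n(f)-\mathcal V(f)|$ by (A.1), because the summands lie in $[0,C_B/\epsilon]$ and have mean $\mathcal V(f)\le\mathcal S(f)$.

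For $\Psi=\frac12p\,(f(x)^2+f(y)^2)$, the same argument gives
$$
|\mathcal G_n(f)-\mathcal G(f)|\le C_B\big(\sqrt{t/n}+t/N\big)\le C_B\eta,
$$
since $\sqrt{t/n}\le\epsilon+t/(n\epsilon)$.

These bounds are homogeneous in $f$. Apply the first two to $e_i\pm e_j$, where $(e_i)$ is a $\mathcal Q$-orthonormal basis of $F$. By polarization, the matrices of $\mathcal E_n-\mathcal E$ and $\mathcal V_n-\mathcal V$ in this basis have entries of modulus at most one. So both forms are bounded by $B\mathcal Q$ on $F$. Treat $\mathcal G_n-\mathcal G$ in the same way, with an $L^2$-orthonormal basis. Adding (2.4), the total coefficient of $\mathcal S(f)$ is $6/100<1/14$. ∎

## Appendix B Proof of Lemma 3.3

In this appendix, constants may depend on $\Lambda'$ and on the fixed $\theta$. Put $v=n/N\ge h^{-d}$ and $\ell=\log(1/\epsilon)\le\log n$.

By Lemma 3.2, it suffices to treat one normalized eigenfunction $f\in F_U$, with eigenvalue $\nu$. It is bounded, and we choose the version that satisfies its equation at every point of $U$. Define
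$$
J(x,y)=\frac1\epsilon p(x,y)(f(x)-f(y)),\qquad b(x,y)=1_U(x)\big(J(x,y)-\nu p(x,y)f(x)\big).
$$
The eigenvalue equation says that $\int b(x,y)\,d\mu(y)=0$ for every $x$. For $w\in F_U^\perp$,
$$
\mathcal E_n(f,w)=\mathcal E_n(f,w)-\nu\mathcal G_n(f,w)=\frac1{n^2}\sum_{i,j}b(x_i,x_j)w(x_i).
$$

*Step 1: a deterministic norm.* Let $\mathbb H$ be the Hilbert space of pairs $(z,g)$, where $z\in\mathbb R^n$ and $g$ is a step function, with
$$
\|(z,g)\|^2=\frac1{n\epsilon}\sum_iz_i^2+\mathcal H(g)+\|g\|^2 .
$$
On $\mathcal A_\theta$, the pair $(w-\bar w,\bar w)$ has norm at most $C\|w\|_*$. So it suffices to bound by $C\sqrt{t/N}$ the norm of the functional
$$
(z,g)\mapsto\frac1{n^2}\sum_{i,j}b(x_i,x_j)\big(z_i+g(x_i)\big).
$$
On $\mathcal A_\theta$ the diagonal contributes at most $C/N$, because $|b(x,x)|\le Ch^{-d}$. By (A.2), we may replace the remaining terms by $\frac1n\sum_j\xi_j$, where
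$$
\xi_j(z,g)=\frac1n\sum_{i\ne j}b(x_i,y_j)\big(z_i+g(x_i)\big).
$$
Given $X$, the $\xi_j$ are independent and centered.

*Step 2: a bound for step functions.* We claim that
$$
\|g\|_\infty^2\le Cv\epsilon\ell\,\big(\mathcal H(g)+\|g\|^2\big).\tag{B.1}
$$
The value of $g$ on a cell $Q$ is $\langle g,\varphi\rangle$, where $\varphi=1_Q/\mathrm{Vol}(Q)$. We have $\|\varphi\|^2\le Ch^{-d}$, and $\|e^{-\sigma\Delta}\varphi\|^2\le C\sigma^{-d/2}$ for $\sigma\le2$. Insert the identity
$$
1=(1-e^{-\epsilon\Delta})+\sum_\sigma e^{-\sigma\Delta}(1-e^{-\sigma\Delta})+e^{-\sigma_*\Delta},
$$
where $\sigma$ runs over the numbers $2^j\epsilon<1$, $j\ge0$, and $\sigma_*\in[1,2)$. For $\lambda\ge0$,
$$
\sum_\sigma\sigma^{-1}(1-e^{-\sigma\lambda})^2\le C\min(\lambda,1/\epsilon).
$$
By the Cauchy–Schwarz inequality,
$$
\langle g,\varphi\rangle^2\le C\mathcal H(g)\sum_\sigma\sigma^{1-d/2}+C\|g\|^2 .
$$
The sum has $\mathcal O(\ell)$ terms, each at most $v\epsilon$. This proves (B.1).

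*Step 3: the size of $\xi_j$.* Work on $\mathcal A_\theta$, and put
$$
\Gamma_n(y)=\frac1\epsilon\int p(x,y)(f(x)-f(y))^2d\mu_n(x),\qquad Y(y)=1_U(y)\int J(x,y)\,d\mu_n(x).
$$
Then $\epsilon\int J(x,y)^2d\mu_n(x)\le Cv\Gamma_n(y)$. Let $\|(z,g)\|\le1$ and $y=y_j$. We split $\xi_j(z,g)$ into four parts and bound the square of each.

- The part containing $\nu$ has square at most $C\int p(x,y)^2d\mu_n(x)\le Cv$.
- The part containing $J(x_i,y)z_i$ has square at most $Cv\Gamma_n(y)$.
- The part containing $J(x_i,y)(g(x_i)-g(y))$ has square at most
$$
\Gamma_n(y)\cdot\frac1\epsilon\int p(x,y)(g(x)-g(y))^2d\mu_n(x)\le Cv\Gamma_n(y).
$$
Here we used that $g$ is a step function, averaged over the cell of $y$, and applied (2.2).
- The remaining part is $g(y)\big(Y(y)-J(x_j,y)/n\big)$. By (B.1), its square is at most $Cv\epsilon\ell\,Y(y)^2+Cv(\ell/N)\Gamma_n(y)$.

Since $\ell\le N$,
$$
\|\xi_j\|^2\le Cv\big(1+\Gamma_n(y_j)+\epsilon\ell\,Y(y_j)^2\big).\tag{B.2}
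$$
Also $\epsilon Y^2\le D\Gamma_n\le C/\epsilon$, so $\|\xi_j\|^2\le Cv\ell/\epsilon$.

*Step 4: the conditional variance.* Let $\Gamma$ be as in Appendix A. It is at most $C/\epsilon$ and has bounded mean. By (A.1), with probability at least $1-2e^{-t}$,
$$
\int\Gamma_n\,d\mu=\int\Gamma\,d\mu_n\le C .
$$
The function $Y$ is the average of the i.i.d. elements $1_UJ(x_i,\cdot)$ of $L^2(\mu)$. Their mean is $-\nu d_\epsilon f$, and their squared norms are at most $Cv\Gamma(x_i)/\epsilon$. By (A.1), with the same probability,
$$
\epsilon\|Y\|^2\le C\Big(\epsilon+\frac tN+\frac{t^2}{Nn\epsilon}\Big)\le C\eta .
$$
The hypothesis $N\ge t\log n$ gives $\eta\ell\le C$. On these events, (B.2) therefore yields $\mathbb E(\|\xi_j\|^2\mid X)\le Cv$.

A last application of (A.1), conditionally on $X$, gives
$$
\Big\|\frac1n\sum_j\xi_j\Big\|^2\le C\frac tN\Big(1+\frac{t\ell}{n\epsilon}\Big)\le C\frac tN .\qquad∎
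$$

## Appendix C Proof of Lemma 4.1

The hypotheses imply that $n$ is large and $nh^d\ge c_\Lambda n^{2/(d+2)}$. In this appendix take $\theta=n^{-1/(d+2)^2}$. By (2.6), $\mathcal A_\theta$ holds with probability at least $1-C_\Lambda n^{-2}$.

Let $Z=D-d_\epsilon$. Apply Bernstein's inequality on a net of mesh $n^{-C}$, and use the derivative bounds of $p$ between net points. With probability at least $1-Cn^{-2}$,
$$
\sup_\Sigma\big(|Z|+h|\nabla Z|\big)\le\zeta:=C\sqrt{\frac{\log n}{nh^d}} .\tag{C.1}
$$
Note that $\zeta^2=C\epsilon s\log n$. We work on these two events.

*Step 1: Taylor expansion.* Let $0\le\chi\le1$ be $h^{-1}$-Lipschitz, equal to one on $\mathcal M_{2h}$ and zero outside $\mathcal M_h$. Put
$$
\Phi(x,y)=\frac1{8\epsilon}\chi(x)\chi(y)p(x,y)(Z(x)-Z(y))^2 .
$$
By (C.1),
$$
\Phi+h|\nabla\Phi|\le s\log n\;q .\tag{C.2}
$$
Let $\mathcal B_n$ and $\mathcal B$ be the quadratic forms with kernel $\Phi$ for $\mu_n$ and for the volume measure. Let $\bar{\mathcal B}$ be the form with kernel $\mathbb E\Phi$ for the volume measure.

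On $\mathcal M_r\times\mathcal M_r$, (2.3) gives
$$
\beta=\tfrac18(D(x)-D(y))^2\big(1+\mathcal O(\epsilon+\zeta+\tau(x)+\tau(y))\big),
$$
$$
D(x)-D(y)=Z(x)-Z(y)+\mathcal O\big(\epsilon\rho+\epsilon^2+\tau(x)+\tau(y)\big).
$$
Use $\zeta h^3\le\zeta^2\epsilon+\epsilon^2$ and $\tau(x)\le Ce^{\rho/h}\omega(x)\omega(y)$. This gives
$$
|p\beta-\epsilon\Phi|\le q\,\big(\zeta^2(\zeta+\epsilon)+\epsilon^2+\omega(x)\omega(y)\big).
$$
By Schur's test and Lemma 2.3(1),
$$
|\mathcal R_n(u)-\mathcal B_n(u)|\le C\big(\epsilon+s(\zeta+\epsilon)\log n\big)\|u\|_n^2+Ce^{-A}\mathcal V_n(u).\tag{C.3}
$$
Take $A$ so large that $Ce^{-A}\le1$.

If $\epsilon\ge n^{-1/(d+4)}$, then $s\log n\le C\epsilon$, and (C.2) and (C.3) already prove the lemma. So assume $\epsilon<n^{-1/(d+4)}$. Then $h$, $\theta$ and $\zeta$ are all bounded by negative powers of $n$ that depend only on $d$. It remains to show that
$$
|\mathcal B_n(u)-s\mathcal G_n(u)|\le C_\Lambda sn^{-a}\qquad\text{when }\|u\|_*=1 .
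$$

*Step 2: reduction to low frequencies.* Let $\ell=n^b\le1/\epsilon$, with $b=b(d)>0$ small. Let $E$ be the span of the eigenfunctions of $\Delta$ on $\Sigma$ with eigenvalue at most $\ell$. Weyl's law and the Sobolev embedding give $\dim E\le C\ell^d$, and $\|g\|_{C^1}\le C\ell^d\|g\|$ on $E$.

Let $g$ be the projection of $\bar u$ onto $E$. By Lemma 2.3,
$$
\|\bar u-g\|\le C\ell^{-1/2},\qquad \|u-g\|_n\le C(\ell^{-1/2}+h\ell^d).
$$
The kernel $\Phi$ vanishes on a product of cells unless both lie in $\mathcal M$. So (C.2) and $\mathcal A_\theta$ give
$$
|\mathcal B_n(u)-\mathcal B_n(g)|+|\mathcal B_n(g)-\mathcal B(g)|\le Cs\log n\,\big(\ell^{-1/2}+h\ell^d+\theta\ell^{2d}\big).\tag{C.4}
$$

*Step 3: concentration.* For a deterministic $\varphi$ with $\|\varphi\|_\infty\le1$, we have $\mathcal B(\varphi)=n^{-2}\sum_{i,j}\Psi^\circ(x_i,x_j)$, where
$$
\Psi(z,z')=\frac1{8\epsilon}\iint(\chi\varphi)(x)(\chi\varphi)(y)\,p(x,y)\big(p(x,z)-p(y,z)\big)\big(p(x,z')-p(y,z')\big)\,dx\,dy .
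$$
This kernel satisfies $|\Psi|\le q/\epsilon$. Take $t=4\log n$. Apply (A.3) off the diagonal, and (A.1) to the diagonal terms, for which $|\Psi^\circ(x_i,x_i)|/n\le Cs$. With probability at least $1-Cn^{-4}$,
$$
|\mathcal B(\varphi)-\bar{\mathcal B}(\varphi)|\le Csh^{d/2}\log n .
$$
Polarize over an orthonormal basis of $E$. With probability at least $1-Cn^{-2}$, simultaneously for all $g\in E$,
$$
|\mathcal B(g)-\bar{\mathcal B}(g)|\le Csh^{d/2}\ell^{3d}\log n\,\|g\|^2 .\tag{C.5}
$$

*Step 4: the expectation.* We have
$$
n\,\mathbb E(Z(x)-Z(y))^2=\int_{\mathcal M}(p(x,z)-p(y,z))^2dz-(d_\epsilon(x)-d_\epsilon(y))^2 .
$$
By (2.1) and the semigroup property, this equals
$$
H_{2\epsilon}(x,x)+H_{2\epsilon}(y,y)-2H_{2\epsilon}(x,y)+\mathcal O\big(h^{-d}(h+\omega(x)+\omega(y))\big).
$$
In particular $\mathbb E\Phi\le sq$. Now use $1-\chi\le C\omega$, the identity $\int H_\epsilon(x,y)H_{2\epsilon}(x,y)\,dy=H_{3\epsilon}(x,x)$, and $H_\sigma(x,x)=(4\pi\sigma)^{-d/2}(1+\mathcal O(\sigma))$. We obtain
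$$
\int\mathbb E\Phi(x,y)\,dy=\frac{2(8\pi\epsilon)^{-d/2}-2(12\pi\epsilon)^{-d/2}}{8n\epsilon}\big(1+\mathcal O(h+\omega(x))\big)=s\big(1+\mathcal O(h+\omega(x))\big).
$$
Write $2\bar u(x)\bar u(y)=\bar u(x)^2+\bar u(y)^2-(\bar u(x)-\bar u(y))^2$. Then (2.2), (2.4) and Lemma 2.3 give
$$
|\bar{\mathcal B}(g)-\bar{\mathcal B}(\bar u)|+\big|\bar{\mathcal B}(\bar u)-s\|\bar u\|^2\big|+s\big|\|\bar u\|^2-\mathcal G_n(u)\big|\le Cs(\ell^{-1/2}+h+\theta).\tag{C.6}
$$
For $b$ small enough, the right sides of (C.4)–(C.6) are at most $Csn^{-a}$ for some $a=a(d)>0$. ∎

## Appendix D Convergence of Dirichlet Eigenvectors

**Theorem D.1.** *Fix any $\mathcal M$ as above, with orthonormal Dirichlet eigenfunctions $\phi_j$. Fix $k$ with $\lambda_k(\mathcal M)<\lambda_{k+1}(\mathcal M)$, and put $\Lambda=\lambda_{k+1}(\mathcal M)+1$ and $\Theta=\max_{j\le k}\Theta_j(r)$. Assume the hypotheses of Theorem 3.1 with $t=2\log n$, and let $r$ and $\eta$ be sufficiently small. Let $S$ be the span of the first $k$ eigenvectors of $L^r$, extended by zero to $X$. With probability $1-\mathcal O(n^{-2})$,*
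$$
\max_{j\le k}\ \operatorname{dist}_{L^2(\mu_n)}(\phi_j|_X,S)=\mathcal O\big(\sqrt{\Theta+\eta}\big).
$$
*Under the hypotheses of Theorem 4.1, the same holds for $\tilde L^r$ with $\tilde\eta$ in place of $\eta$. The constants depend on $\mathcal M$ and $k$.*

*Proof.* Let $K$ be self-adjoint with eigenvalues $b_1\le b_2\le\cdots$, and let $\Pi$ project onto its first $k$ eigenvectors. For orthonormal $y_1,\dots,y_k$ in its form domain, expansion in eigenvectors gives
$$
(b_{k+1}-b_k)\sum_{j\le k}\|(1-\Pi)y_j\|^2\le\sum_{j\le k}\big(\langle Ky_j,y_j\rangle-b_j\big).\tag{D.1}
$$

Let $F$ be spanned by the first $k$ Dirichlet eigenfunctions of $\mathcal M_r$. Apply (D.1) to the Dirichlet Laplacian of $\mathcal M$ and an orthonormal basis of $F$. Both spaces have dimension $k$, so there are $f_j\in F$ with $\|\phi_j-f_j\|^2=\mathcal O(\Theta)$. These functions are deterministic and bounded. By (A.1), $\|\phi_j-f_j\|_n^2=\mathcal O(\Theta+\eta)$.

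Next apply (D.1) to $L^r$ and an orthonormal basis of $D^{1/2}F$. By Theorem 3.1, the gap is bounded below. By (3.1) and Theorem 3.1, the right side is $\mathcal O(\Theta+\eta)$. Hence $\operatorname{dist}(D^{1/2}f_j,S)^2=\mathcal O(\Theta+\eta)$.

Finally, (C.1) needs only $nh^d\ge\log n$. Together with (2.3), it gives
$$
\|(D^{1/2}-1)f_j\|_n^2\le C(\epsilon^2+\zeta^2)\|f_j\|_n^2+C\epsilon\mathcal V_n(f_j)=\mathcal O(\eta).
$$
The triangle inequality completes the proof for $L^r$. For $\tilde L^r$, apply (D.1) to $\tilde L^r+sI$, and use Lemma 4.1 and Theorem 4.1. ∎
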